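\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\mathit{dist}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\MP}{\mathit{mp}}
\newcommand{\LV}{\mathit{lv}}
\newcommand{\HV}{\mathit{hv}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Performance and Stability over Long Horizons in
Partially Observable Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

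\begin{abstract}
We study which distributions of the average reward a controller can
produce in a finite partially observable Markov decision process
(POMDP). We prove that the set of these distributions converges as the
horizon grows, and that vanishing discount gives the same limit. Every
distribution in the limit is approximated to within $\eps$, at all long
horizons, by one randomized finite-state controller whose only
information about time is which of $O(1/\eps^2)$ phases is in progress.
This bound does not depend on the POMDP, and it is tight for state-action
frequencies in the Euclidean norm. Hence every continuous criterion of
the distribution has a limit value. The earlier limit theorems for
general POMDPs concern the expected reward.

We apply the result to the global, local and hybrid variance of
Br\'azdil, Chatterjee, Forejt and Ku\v{c}era. For local and hybrid
variance, the long-horizon trade-offs with performance are, up to
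closure, exactly the mean-payoff trade-offs, and finite-memory strategies
approximate them. For global variance the limit exists too, but it can be
strictly better than the mean-payoff trade-off, even under full
observation.
\end{abstract}

\section{Introduction}

In a Markov decision process (MDP), a controller repeatedly chooses an
action, collects a reward, and moves to a random next state. In a
\emph{partially observable} MDP (POMDP), it sees only a random signal
about that state. The usual measure of long-term performance in both
models is the expected \emph{mean-payoff}, the average reward over an
infinite run. No system runs forever, so this measure needs a
justification, and a limit theorem supplies one. The optimal expected
averages over long finite horizons converge, and their limit is the
optimal expected mean-payoff \cite{RSV,VZ16}.

An expectation says nothing about stability. Br\'azdil, Chatterjee,
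Forejt and Ku\v{c}era \cite{BCFK} therefore studied how mean-payoff
performance in MDPs can be traded against three kinds of variance.
\emph{Global variance} compares the averages of different runs.
\emph{Local variance} compares the rewards on a run with the average of
that run. \emph{Hybrid variance} compares the rewards with the expected
average. These criteria are nonlinear, so the limit theorem does not
apply to them as it stands.

In fact, its conclusion can fail. In the first example of \cite{BCFK},
every strategy with expected mean-payoff at most $4$ has global variance
at least $2$. Yet a controller that knows the horizon obtains, in the
limit, mean $4$ with variance $0$ (Example~\ref{ex:gap}). It does so by
taking an irreversible step when four fifths of the time have passed.

This raises three questions. Do the trade-offs available over long
horizons converge at all? When are they the mean-payoff trade-offs? How
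complicated must the controller become as the horizon grows? We answer
them for all finite POMDPs, without any ergodicity or observability
assumption, by determining the achievable \emph{distributions}.

\smallskip\noindent\textbf{The Results.}
\begin{enumerate}
\item \emph{(Achievable distributions).} The set of achievable laws of
the vector of state-action frequencies converges. The limit is the same
for growing horizons, vanishing discounts, and all other weights of
vanishing total variation. Finite-state controllers with $N$ phases
approximate it to within $1/\sqrt N$ in Wasserstein distance
(Theorem~\ref{thm:main}), which is optimal up to a factor of~$2$. The
result extends to the whole rescaled trajectory of accumulated rewards
(Theorem~\ref{thm:path}).

\item \emph{(Global variance).} The jointly achievable values of the mean
and the three variances converge. For a fixed POMDP and precision, memory
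of a fixed size suffices at all horizons and discounts, if the
probabilities used by the strategy may depend on the horizon or discount
(Theorem~\ref{thm:global}). For global variance, the limit differs in
general from the mean-payoff trade-off.

\item \emph{(Local and hybrid variance).} Here the limit, the mean-payoff
trade-off, and the trade-off for finite-memory strategies coincide up to
closure (Theorem~\ref{thm:local}). The reason is concavity: a continuous
penalty on the average reward vector can be traded against performance
without knowledge of the horizon, in all POMDPs, exactly when it is
concave (Theorem~\ref{thm:concave}).
\end{enumerate}
Table~\ref{tab} summarizes the results on variance.

There are two obstacles. First, for an expected reward it is enough to
find one good stretch of a long play and sustain it. For a distribution,
all stretches matter, and so do their correlations through the hidden
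state. We must be able to prolong a stretch and then \emph{resume} the
play. Second, repeating a behaviour that almost restores the controller's
belief does not achieve this, because small errors accumulate. We
construct a finite controller that preserves a partition of the hidden
states exactly, for any length of time, and a routine of bounded length
that afterwards restores the distribution inside each class.

\begin{table*}
\centering
\begin{tabular}{|l|l|l|l|}
\hline
 & Long-horizon limit exists & Limit is the mean-payoff trade-off &
 One strategy for all long horizons\\
\hline\hline
Global & Yes (Theorem~\ref{thm:global}) & No (Example~\ref{ex:gap}) &
 No (Example~\ref{ex:gap})\\
\hline
Local & Yes (Theorem~\ref{thm:global}) & Yes (Theorem~\ref{thm:local}) &
 Yes, with finite memory (Theorem~\ref{thm:local})\\
\hline
Hybrid & Yes (Theorem~\ref{thm:global}) & Yes (Theorem~\ref{thm:local}) &
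 Yes, with finite memory (Theorem~\ref{thm:local})\\
\hline
\end{tabular}
\smallskip
\caption{Results for finite POMDPs. The last two columns are meant up to
an arbitrarily small error.\label{tab}}
\end{table*}

\smallskip\noindent\textbf{Related Work.}
For expected rewards in POMDPs, Rosenberg, Solan and Vieille \cite{RSV}
proved that the limit value exists and is guaranteed by strategies that
do not depend on the horizon. Renault and Venel \cite{RV} treated weights
of small total variation. Venel and Ziliotto treated pathwise averages
\cite{VZ16} and history-dependent weights \cite{VZ21}. Chatterjee, Saona
and Ziliotto \cite{CSZ} showed that deterministic finite-memory
strategies are approximately optimal. All these results concern the
expectation of an average reward. To our knowledge, no limit theorem for
its distribution or its variance was known for general POMDPs. With two
opposing players and a hidden state, even the expected values may fail to
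converge \cite{Ziliotto}.

Variance in MDPs has been studied for a fixed discount \cite{Sobel}, a
fixed horizon \cite{MT}, and mean-payoff \cite{BCFK}. Distributional
dynamic programming for discounted POMDPs is developed in \cite{PZA}.
That knowing the horizon can help is familiar from weak approachability
in games \cite{Vieille,FLP}.

Our proof borrows several ideas. Invariant measures on beliefs are used
in \cite{RV,VZ16}. Tracking the possible descendants of each hidden state
with finite memory is the ``super-support'' technique of \cite{CSZ}. Our
partitions resemble those in the decomposition-separation theorem for
nonhomogeneous Markov chains \cite{Sonin}. Approximating an average by a
few samples is Maurey's method \cite{Pisier}. The new steps are the
restoration of the belief after an arbitrarily long wait
(Lemma~\ref{lem:wait}), and its use at sampled times to preserve a joint
distribution (Proposition~\ref{prop:key}).

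\section{Preliminaries}

We write $\dist(X)$ for the set of distributions on a finite set $X$,
$|\cdot|$ for the Euclidean norm, and $\|\cdot\|_1$ for the
$\ell_1$-norm.

\smallskip\noindent\textbf{POMDPs.}
A POMDP $G$ consists of finite sets $S$, $A$, $O$ of states, actions and
observations, a transition function
$\delta:S\times A\to\dist(O\times S)$, and an initial distribution $b_0$.
A \emph{run} is a sequence $s_0a_0o_0s_1\ldots$, where $(o_t,s_{t+1})$ is
drawn from $\delta(s_t,a_t)$. In an MDP, the initial state is known and
$o_t=s_{t+1}$.

A \emph{word} is an element of $(A\times O)^*$. We put
$P_{ao}(s,s')=\delta(s,a)(o,s')$, and let $P_w$ be the product of these
matrices along a word $w$.

\smallskip\noindent\textbf{Strategies.}
A \emph{strategy} $\sigma$ maps words to $\dist(A)$. The set $\Sigma$ of
strategies is compact and metrizable in the product topology. We write
$\Prb^\sigma_b$ and $\E^\sigma_b$ for the probability and expectation
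when $s_0$ has law $b$. Let $\sigma[w]$ be the product of the
probabilities that $\sigma$ gives to the actions in $w$. The probability
of seeing $w$ and then being in $s$ is $\sigma[w]\,(bP_w)(s)$.

A \emph{finite-memory} strategy has a finite set $M$, an initial
distribution $\alpha$ on $M$, a next move function $M\to\dist(A)$, and a
memory update function $M\times A\times O\to\dist(M)$. This is the
stochastic-update model of \cite{BCFK}. Conditioning on the word seen so
far turns it into a strategy in the above sense.

A \emph{routine} is a strategy together with a rule, possibly randomized,
that stops it within a bounded number of steps on the basis of the word
seen. Routines need only finite memory. They are closed under
concatenation and finite lotteries.

\smallskip\noindent\textbf{Weights and frequencies.}
A \emph{weight} $\theta$ is a probability distribution on
$\{0,1,\ldots\}$. Its \emph{total variation} is
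$\tv(\theta)=\sum_{t\ge0}|\theta_t-\theta_{t-1}|$, where
$\theta_{-1}=0$. Note that $\theta_t\le\tv(\theta)$. The horizon $T$ is
the uniform weight on $\{0,\ldots,T-1\}$, with total variation $2/T$. The
discount $\lambda$ is the weight $\lambda(1-\lambda)^t$, with total
variation $2\lambda$.

Let $e_t\in\R^{S\times A}$ be the unit vector of $(s_t,a_t)$. The
\emph{frequency} of a run is
\[
 X_\theta=\sum_t\theta_te_t\ \in\ \Delta:=\dist(S\times A).
\]
The $\theta$-average of any reward function is a linear function of
$X_\theta$. Let $\cL_\theta$ be the set of laws of $X_\theta$ under all
strategies. We compare laws on $\Delta$ by the Wasserstein distance
\[
 d(\nu,\nu')=\sup\Big\{\int F\,d\nu'-\int F\,d\nu:
 F\text{ is $1$-Lipschitz}\Big\},
\]
under which they form a compact space. Convergence of sets always refers
to the Hausdorff distance.

\smallskip\noindent\textbf{Phased controllers.}
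An \emph{$N$-phase controller} $C$ is a finite-memory strategy with $N$
pairs of next move and update functions on a common memory. Time is split
into $N$ consecutive intervals, the \emph{phases}, and the $i$-th pair is
used in the $i$-th phase.

Let $R_i$ be the transition matrix on $S\times M$ in phase $i$. With
$p=|S\times M|!$, the limit $R_i^\infty=\lim_kR_i^{kp}$ exists. For a
recurrent state $z$ of $R_i$, let $f_i(z)\in\Delta$ be the almost sure
limit frequency from $z$. Draw $z_0$ from $b_0\otimes\alpha$ and $z_i$
from $R_i^\infty(z_{i-1},\cdot)$. The \emph{limit law} of $C$ is
\[
 \nu_C=\law\Big(\frac1N\sum_{i=1}^Nf_i(z_i)\Big).
\]
Let $\cP_N$ be the set of these laws. It is convex, since $\alpha$ can
choose between controllers with disjoint memories. The set $\cP_1$
consists of the laws of limit frequencies under finite-memory strategies.

To \emph{run $C$ with weight $\theta$}, we start phase $i+1$ at the first
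multiple of $p$ at which the elapsed weight is at least $i/N$.

\smallskip\noindent\textbf{Global, local, and hybrid variance.}
Fix $r:S\times A\to\R$ and write $r_t=r(s_t,a_t)$. As in \cite{BCFK},
smaller values are preferred. Put $\MP_\theta=\sum_t\theta_tr_t$ and
\begin{align*}
 \LV_\theta&=\textstyle\sum_t\theta_t(r_t-\MP_\theta)^2,\\
 \HV_\theta&=\textstyle\sum_t\theta_t(r_t-\E[\MP_\theta])^2.
\end{align*}
The \emph{profile} of a strategy is
\[
 \big(\E[\MP_\theta],\ \V[\MP_\theta],\ \E[\LV_\theta],\
 \E[\HV_\theta]\big).
\]
Its last three entries are the global, local and hybrid variance. Let
$\cA_\theta$ be the set of all profiles. The mean-payoff versions from
\cite{BCFK} are
\begin{align*}
 \MP&=\textstyle\limsup_T\frac1T\sum_{t<T}r_t,\\
 \LV&=\textstyle\limsup_T\frac1T\sum_{t<T}(r_t-\MP)^2,\\
 \HV&=\textstyle\limsup_T\frac1T\sum_{t<T}(r_t-\E[\MP])^2.
\end{align*}

\section{Achievable distributions}

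We first show that many phases may be needed, however large the memory
is.

\begin{example}\label{ex:modes}
A machine has $k$ modes arranged in a cycle, and it is either ready or
unready. It starts unready, and there is a single observation. The action
\emph{wait} makes an unready machine ready with probability $1/2$ and
changes nothing else. The action \emph{switch} moves a ready machine to
the next mode and makes it unready. It sends an unready machine to an
absorbing sink.

Let $x^*$ be the uniform distribution on the $k$ pairs of a ready state
and \emph{wait}. By waiting about $T/k$ steps in each mode, we make the
frequency tend to $x^*$ in probability as $T\to\infty$.

Under a finite-memory strategy, no recurrent class outside the sink uses
\emph{switch}. Otherwise the machine would, with positive probability,
stay unready from one switch to the next. So each $f_i(z_i)$ is supported
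on one mode or on the sink. If $k=2N$, an $N$-phase controller misses at
least $N$ modes. Every law in $\cP_N$ is therefore at distance at least
$1/(2\sqrt N)$ from the point mass at $x^*$.
\end{example}

Our main theorem matches this bound up to a factor of $2$.

\begin{theorem}\label{thm:main}
Let $G$ be a finite POMDP, and let $\cL_\infty$ be the closure of
$\bigcup_N\cP_N$.
\begin{enumerate}
\item $\cL_\theta$ converges to $\cL_\infty$ as $\tv(\theta)\to0$.
\item Every law in $\cL_\infty$ is at distance at most $1/\sqrt N$ from
the set $\cP_N$.
\item If a phased controller $C$ is run with weight $\theta$, then the
law of $X_\theta$ tends to $\nu_C$ as $\tv(\theta)\to0$.
\end{enumerate}
In particular, $\inf_{\nu\in\cL_\theta}\Gamma(\nu)$ converges for every
continuous real function $\Gamma$ of the law.
\end{theorem}

The theorem follows from two statements. The first is an elementary fact
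about finite Markov chains, proved in Appendix~\ref{app:run}.

\begin{lemma}\label{lem:run}
For every $N$-phase controller $C$ and $\eta>0$ there is $\kappa>0$ with
the following property. Suppose that $\tv(\theta)\le\kappa$, that the
phases start at multiples of $p$, and that each has weight within
$\kappa$ of $1/N$. Then $d(\law(X_\theta),\nu_C)\le\eta$.
\end{lemma}

\begin{proposition}\label{prop:key}
Let $\tv(\theta^n)\to0$, and let $\nu_n\in\cL_{\theta^n}$ converge to
$\nu$. For every $N$ and every $1$-Lipschitz $F$,
\[
 \inf_{\nu'\in\cP_N}\int F\,d\nu'\ \le\ \int F\,d\nu+\frac1{\sqrt N}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
When $C$ is run with weight $\theta$, each phase has weight within
$p\,\tv(\theta)$ of $1/N$. So Lemma~\ref{lem:run} gives Item~3.

The $1$-Lipschitz functions on $\Delta$ that vanish at a fixed point form
a compact convex set, and $\cP_N$ is convex. By the minimax theorem
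\cite{Sion}, every $\nu$ as in Proposition~\ref{prop:key} is at distance
at most $1/\sqrt N$ from $\cP_N$. Hence all limit points of laws from
$\cL_{\theta^n}$ belong to $\cL_\infty$. By Item~3, every element of
$\cL_\infty$ is a limit of laws from $\cL_{\theta^n}$. This proves Item~2
and, since the space of laws is compact, Item~1.
\end{proof}

\noindent\textbf{Waiting and resuming.}
A \emph{configuration} is a pair $y=(b,\sigma)$ in the compact space
$Y=\dist(S)\times\Sigma$. A word $w$ is \emph{possible} at $y$ if
$\sigma[w]\|bP_w\|_1>0$. In that case we put
\[
 y\cdot w=\big(bP_w/\|bP_w\|_1,\ w'\mapsto\sigma(ww')\big).
\]
Along a run, the configurations $y_t$ form a Markov chain, which moves
from $y$ to $y\cdot ao$ with probability $\sigma[ao]\|bP_{ao}\|_1$. Its
transition operator maps continuous functions to continuous functions,
because this probability vanishes wherever $y\cdot ao$ is undefined.

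The next lemma says that a stationary behaviour can be prolonged at will
with finite memory, and the belief can then be restored.

\begin{lemma}\label{lem:wait}
Consider a finite POMDP with a vector reward $g(s,a)$, where $|g|\le1$.
Let $\bar g_L$ be the average of the first $L$ rewards, and let $\mu$ be
an invariant probability measure on $Y$. There is a bounded measurable
function $\varphi$ on $Y\times S$ such that the following holds for
$\mu$-almost every $y=(b,\sigma)$.
\begin{enumerate}
\item Almost surely under $\Prb^\sigma_b$, we have
$\bar g_L\to\varphi(y,s_0)$, and $\varphi(y_t,s_t)=\varphi(y,s_0)$ for
all $t$.
\item There is a partition $K$ of $\supp(b)$, with $\varphi(y,\cdot)$
constant on each class, that has the following property. For every
$\eta>0$ there are a finite-memory strategy $D$ and an \emph{exit
routine} for each of its memory elements. If we start in $s\in\supp(b)$,
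run $D$ for any sufficiently large number $\ell$ of steps, and then exit,
then
\[
 \E|\bar g_\ell-\varphi(y,s)|\le\eta,
\]
and the law of the final state is within $\eta$ of $b(\cdot\mid K(s))$ in
the $\ell_1$-norm. Here $K(s)$ is the class of $s$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:wait}. We choose $K$ with as many
classes as possible, subject to the condition that their descendants
never meet and never die out. This condition lets finite memory preserve
the class exactly. Maximality forces the returns to $b$ to mix the states
within each class, which yields the exit routine.

\begin{proof}[Proof of Proposition~\ref{prop:key}]
Extend $F$ to a $1$-Lipschitz function on $\R^{S\times A}$, and let
$\sigma^n$ be a strategy that produces $\nu_n$.

\smallskip\noindent\emph{Step 1: the cost of the remaining phases.}
Let $0\le i\le N$ and let $C$ be an $(N-i)$-phase controller. Give its
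phases finite lengths, and let $X^{(j)}$ be the unweighted frequency in
its $j$-th phase. Define
\[
 J_C(s,x)=\limsup\ \E^C_s\,F\Big(x+\frac1N\sum_jX^{(j)}\Big),
\]
where the least phase length tends to infinity. For $i=N$ this is $F(x)$.
For a finitely supported law $\beta$ of $(s,x)$, put
\[
 W_i(\beta)=\inf_C\int J_C\,d\beta .
\]
The functions $J_C$ are $1$-Lipschitz in $x$ and uniformly bounded on
bounded sets. So $W_i$ is continuous on the laws supported in a given
finite set, and for random variables $s,x,x'$ we have
\begin{equation}\label{eq:lip}
 |W_i(\law(s,x))-W_i(\law(s,x'))|\le\E|x-x'|.
\end{equation}

Regard $x$ as a hidden label that never changes. If we play $a$ and
observe $o$, let $\beta_{ao}$ be the posterior law of the new state and
the label. For every action $a$,
\begin{equation}\label{eq:sub}
 W_i(\beta)\le\sum_o\Prb(o\mid\beta,a)\,W_i(\beta_{ao}).
\end{equation}
For $i=N$ this is an equality. For $i<N$, a controller can play $a$ and
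then follow a nearly optimal controller for $\beta_{ao}$. One step has a
vanishing effect on the frequency in a long phase.

\smallskip\noindent\emph{Step 2: sampling.}
Draw $N$ times from $\theta^n$, independently of each other and of the
run, and sort them as $t_1\le\dots\le t_N$. Given the run, the unsorted
samples $e_t$ are independent unit vectors with mean $X_{\theta^n}$.
Hence
\begin{equation}\label{eq:sample}
 \E\Big|X_{\theta^n}-\frac1N\sum_ie_{t_i}\Big|\le\frac1{\sqrt N}.
\end{equation}

Let $\gamma_n=\tv(\theta^n)^{-1/2}$. Two samples are within $2\gamma_n$
of each other with probability $O(1/\gamma_n)$. From now on we condition
on all gaps being at least $\gamma_n$, which changes \eqref{eq:sample} by
$o(1)$. On the increasing tuples with such gaps, the law of
$(t_1,\ldots,t_N)$ is $(1+o(1))N!\prod_i\theta^n_{t_i}$. It follows that:
\begin{itemize}
\item[$(*)$] Adding a fixed vector of non-negative integers to
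$(t_1,\ldots,t_N)$ changes its law by $o(1)$ in total variation.
\end{itemize}

We shall choose constants $L_1,\ldots,L_N$ one after another. Let
$\Phi_j$ be the unweighted frequency in the window $[t_j,t_j+L_j)$, and
put $x_i=\frac1N\sum_{j\le i}\Phi_j$. The windows are disjoint for large
$n$. The vector $x_N$ is the average of $\frac1N\sum_je_{t_j+k_j}$ over
all shifts with $0\le k_j<L_j$. By $(*)$ and \eqref{eq:sample}, for any
choice of the constants,
\begin{equation}\label{eq:window}
 \E|X_{\theta^n}-x_N|\le1/\sqrt N+o(1).
\end{equation}

Put $t_0=L_0=0$. For $t\ge t_i+L_i$, let $\beta_{i,t}$ be the conditional
law of $(s_t,x_i)$, given the sampled times and the word seen before time
$t$. Define
\[
 c_i^n=\E\,W_i(\beta_{i,t_i+L_i}).
\]
Then $c_0^n=W_0(\law(s_0,0))$ and $c_N^n=\E F(x_N)$.

\smallskip\noindent\emph{Step 3: a window becomes a phase.}
Fix $\eps>0$ and suppose that $L_1,\ldots,L_{i-1}$ have been chosen. We
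find $L_i$ and a subsequence along which
\begin{equation}\label{eq:step}
 c_{i-1}^n\le c_i^n+\eps+o(1).
\end{equation}

The label $x_{i-1}$ ranges over a finite set $\Xi$ that does not depend
on $n$. Let $H$ be the POMDP with states $u=(s,x)\in S\times\Xi$, where
$s$ moves as in $G$ and $x$ stays fixed. Its reward $g(u,a)$ is the unit
vector of $(s,a)$. The POMDPs $G$ and $H$ have the same strategies.

Pair $\beta_{i-1,t}$ with the continuation of $\sigma^n$ at time $t$.
Given the sampled times, these pairs follow the configuration chain of
$H$, and they do not depend on $t_i,\ldots,t_N$. Let $\mu_n$ be the law
of the pair at time $t_i$. By $(*)$, one transition changes $\mu_n$ by
$o(1)$ in total variation. Pass to a subsequence along which $\mu_n$
converges weakly to some $\mu$. The transition operator preserves
continuity, so $\mu$ is invariant. Writing $y=(\beta,\sigma)$ and
iterating \eqref{eq:sub}, we get
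\begin{equation}\label{eq:left}
 c_{i-1}^n\le\int W_{i-1}(\beta)\,d\mu_n
 \ \longrightarrow\ \int W_{i-1}(\beta)\,d\mu .
\end{equation}

Apply Lemma~\ref{lem:wait} to $H$ and $\mu$. Define
\[
 \Psi(y)=W_i\big(\law(s,\ x+\varphi(y,u)/N)\big),
\]
where $u=(s,x)$ has law $\beta$. We claim that
\begin{equation}\label{eq:insert}
 W_{i-1}(\beta)\le\Psi(y)\quad\text{for $\mu$-almost every $y$.}
\end{equation}
Given an $(N-i)$-phase controller $C$, form a controller $C'$ with one
more phase. It runs $D$ in its first phase. At the start of its second
phase it performs the exit routine, and then it follows $C$. (If $i=N$,
the exit does not affect the cost and is omitted.) The exit takes a
bounded time and leaves the label unchanged. Since $\varphi(y,\cdot)$ is
constant on $K(u)$, for $u\in\supp(\beta)$ we obtain
\begin{multline*}
 J_{C'}(u)\le O(\eta)+{}\\
 \sum_{u'=(s',x')}\beta(u'\mid K(u))\,
 J_C\big(s',x'+\varphi(y,u')/N\big).
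\end{multline*}
Averaging $\beta(\cdot\mid K(u))$ over $u$ gives $\beta$. Letting
$\eta\to0$ and taking the infimum over $C$ proves \eqref{eq:insert}.

It remains to compare $\Psi$ with a finite window. Start $H$ in $y$, let
$w$ be the word seen in $L$ steps, and put
\[
 U_L(y)=\E_y\,W_i\big(\law(s_L,\ x+\bar g_L/N\mid w)\big).
\]
This is a finite sum over words, and it is continuous in $y$. If we
choose $L_i=L$, then
\begin{equation}\label{eq:right}
 c_i^n=\int U_L\,d\mu_n\ \longrightarrow\ \int U_L\,d\mu .
\end{equation}
By \eqref{eq:lip} and Item~1 of Lemma~\ref{lem:wait}, for almost every
$y$,
\[
 |U_L(y)-\E_y\Psi(y_L)|\le\tfrac1N\,\E_y|\bar g_L-\varphi(y,u_0)|,
\]
and the right-hand side tends to $0$ as $L\to\infty$. As $\mu$ is
invariant, $\int\E_y\Psi(y_L)\,d\mu=\int\Psi\,d\mu$. Thus
$\int U_L\,d\mu\to\int\Psi\,d\mu$. For a large enough $L_i$,
\eqref{eq:left}--\eqref{eq:right} give \eqref{eq:step}.

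\smallskip\noindent\emph{Step 4: conclusion.}
Sum \eqref{eq:step} over $i$, use \eqref{eq:window}, and let
$n\to\infty$. This gives
\[
 W_0(\law(s_0,0))\le\int F\,d\nu+1/\sqrt N+N\eps,
\]
where $\eps>0$ is arbitrary. Finally, let $C$ be any $N$-phase
controller. Take phase lengths that are multiples of $p$, and spread
weight $1/N$ uniformly over each phase. Lemma~\ref{lem:run} then shows
that $\int F\,d\nu_C\le\E J_C(s_0,0)$. Taking the infimum over $C$
completes the proof.
\end{proof}

For horizons and discounts, the external timer can be replaced by coin
tosses.

\begin{corollary}\label{cor:memory}
For every finite POMDP and $\eps>0$ there is a number $m$ with the
following property. For every horizon or discount $\theta$, every law in
$\cL_\theta$ is within $\eps$ of the law of $X_\theta$ under a strategy
with at most $m$ memory elements.
\end{corollary}

\begin{proof}
Choose finitely many phased controllers whose limit laws are
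$\eps/3$-dense in $\cL_\infty$. When $\tv(\theta)$ is small, $\cL_\theta$
is within $\eps/3$ of $\cL_\infty$. It then suffices to produce each of
these limit laws to within $\eps/3$.

Suppose that a phase should last $pl$ steps. Every $p$ steps, toss a coin
with success probability $k/l$, and end the phase at the $k$-th success.
The length has mean $pl$ and standard deviation at most $pl/\sqrt k$. So
with probability at least $1-N/(k\zeta^2)$, all switching times have
relative error at most $\zeta$. Since $\theta_t\le1/(t+1)$, the elapsed
weights at these times change by at most $\zeta/(1-\zeta)$. Choose
$\zeta$ small and then $k$ large, and apply Lemma~\ref{lem:run}
conditionally on the coins. This works for all small $\tv(\theta)$ and
multiplies the memory by $Npk$.

The remaining horizons and discounts put weight at least $1-\eps/2$ on a
prefix of bounded length. On that prefix a strategy can store the whole
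word.
\end{proof}

\begin{remark}
No algorithm computes such an $m$ from a rational POMDP and $\eps$.
Indeed, the best discounted value of $m$-memory strategies is a
semialgebraic function of $\lambda$, and its limit is computable by
quantifier elimination. We could then approximate the long-run average
value of a POMDP, which is impossible \cite{MHC}.
\end{remark}

Some measures of stability, such as the largest shortfall of a buffer
relative to the horizon, depend on when the rewards arrive. For
$v\in[0,1)$, let $t(v)$ be the least $t$ with
$\theta_0+\dots+\theta_t>v$. The \emph{trajectory} of a run is the
$1$-Lipschitz path
\[
 Z_\theta(v)=\int_0^ve_{t(v')}\,dv',\qquad 0\le v\le1.
\]
We give paths the supremum norm. The limit trajectory of a phased
controller starts at $0$ and has slope $f_i(z_i)$ on $[(i-1)/N,i/N]$. The
following is proved in Appendix~\ref{app:path}.

\begin{theorem}\label{thm:path}
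Theorem~\ref{thm:main} holds for laws of trajectories in place of laws of
frequencies, with $8/\sqrt N$ in place of $1/\sqrt N$.
\end{theorem}

\section{Global variance}

We start with the example from the introduction. It shows that
mean-payoff can overstate the price of global stability.

\begin{example}\label{ex:gap}
In the MDP of \cite[Example~1]{BCFK}, a fair coin selects one of two
branches. The first pays $4$ forever. The second pays $5$ until the
controller leaves, and $0$ from then on.

Let $x\in[0,1/2]$ be the probability of receiving $5$ forever. Then
$\E[\MP]=2+5x$ and $\V[\MP]=4+5x-25x^2$. The variance is always at least
$1/4$, and it is at least $2$ if the mean is at most $4$. Averages
converge on every run, so these are also the limits of the finite-horizon
values of any fixed strategy.

At a known horizon $T$, the controller can leave at time
$\lfloor4T/5\rfloor$. The average then tends to $4$ on both branches, and
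the variance tends to $0$.
\end{example}

For mean-payoff in MDPs, two memory elements suffice \cite{BCFK}. Under
partial observation, finite memory does not suffice even approximately.

\begin{example}
Take the machine of Example~\ref{ex:modes} with two modes, paying $0$ and
$1$, and let the sink pay $0$. With probability $1/2$, start instead in
an absorbing state that pays $1/2$. Under a finite-memory strategy, the
machine has mean-payoff $0$ or $1$. Two independent runs then differ by
$1/2$ with probability $1/2$, so $\V[\MP]\ge1/16$.

Now wait $k+j$ steps before the $j$-th switch. The sink is reached with
probability at most $2^{-k}$, and on all other runs the average converges
to $1/2$. Thus $\V[\MP]\le2^{-k}$.
\end{example}

The long-horizon problem, in contrast, is well behaved.

\begin{theorem}\label{thm:global}
In every finite POMDP, the sets $\cA_\theta$ converge to a compact set
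$\cA_\infty$ as $\tv(\theta)\to0$. For every $\eps>0$ there is $m$ such
that, at every horizon and discount, each profile is within $\eps$ of the
profile of a strategy with at most $m$ memory elements.
\end{theorem}

\begin{proof}
For $x\in\Delta$, let $h_k(x)=\sum_{s,a}x(s,a)\,r(s,a)^k$. If $X_\theta$
has law $\nu$, then the profile is
\begin{equation}\label{eq:profile}
 \big(\E_\nu h_1,\ \V_\nu h_1,\ \E_\nu[h_2-h_1^2],\
 \E_\nu h_2-(\E_\nu h_1)^2\big).
\end{equation}
This is a uniformly continuous function of $\nu$. Let $\cA_\infty$ be the
image of $\cL_\infty$, and apply Theorem~\ref{thm:main} and
Corollary~\ref{cor:memory}.
\end{proof}

\section{Local and hybrid variance}

For the other two variances, dividing the time between several behaviours
is never better than choosing one of them at random.

\begin{proposition}\label{prop:one}
For every $\nu\in\cL_\infty$ there is $\nu'$ in the closure of $\cP_1$
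such that $\int F\,d\nu'\le\int F\,d\nu$ for all continuous concave $F$.
\end{proposition}

\begin{proof}
First let $\nu=\nu_C$, and let $\nu'$ be the uniform mixture of the laws
of $f_1(z_1),\ldots,f_N(z_N)$. Jensen's inequality gives the required
bound. Consider the strategy that picks $i$ uniformly, runs each of the
first $i-1$ phases for $kp$ steps, and stays in phase $i$ forever. It has
finite memory, and its limit law tends to $\nu'$ as $k\to\infty$.

For a general $\nu$, approximate it by laws $\nu_C$ and take a limit
point of the corresponding laws $\nu'$.
\end{proof}

\begin{theorem}\label{thm:local}
For a finite POMDP and $c\in\R^3$, the following are equivalent.
\begin{enumerate}
\item Some profile in $\cA_\infty$ has mean, local variance and hybrid
variance bounded by the respective entries of $c$.
\item For every $\eps>0$, some strategy satisfies
$(\E[\MP],\E[\LV],\E[\HV])\le c+(\eps,\eps,\eps)$.
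\item For every $\eps>0$, some finite-memory strategy satisfies these
bounds, both for mean-payoff and for all weights of sufficiently small
total variation.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume Item~1, witnessed by $\nu\in\cL_\infty$, and take $\nu'$ from
Proposition~\ref{prop:one}. The linear functions $h_1$ and $h_2$ keep
their expectations, and $h_2-h_1^2$ is concave. By \eqref{eq:profile},
$\nu'$ obeys the same three bounds. Approximate it by a law in $\cP_1$.
Under a finite-memory strategy, frequencies converge almost surely, so
\eqref{eq:profile} also gives the mean-payoff values. Together with the
last item of Theorem~\ref{thm:main}, this proves Item~3, which implies
Item~2.

Assume Item~2, fix such a strategy, and consider the horizons $T$. A mean
squared deviation is smallest about the mean, so
\begin{align*}
 \LV_T&\le\textstyle\frac1T\sum_{t<T}(r_t-\MP)^2,\\
 \E[\HV_T]&\le\textstyle\E\big[\frac1T\sum_{t<T}(r_t-\E[\MP])^2\big].
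\end{align*}
By the reverse Fatou lemma, the upper limits of $\E[\MP_T]$, $\E[\LV_T]$
and $\E[\HV_T]$ are at most $\E[\MP]$, $\E[\LV]$ and $\E[\HV]$. Every
limit point of the profiles lies in $\cA_\infty$. Since $\cA_\infty$ is
compact, letting $\eps\to0$ gives Item~1.
\end{proof}

Concavity is exactly what makes the horizon irrelevant.

\begin{theorem}\label{thm:concave}
For a continuous $F:\R^k\to\R$, the following are equivalent.
\begin{enumerate}
\item $F$ is concave.
\item For every finite POMDP with rewards $g(s,a)\in\R^k$, every linear
$h:\R^k\to\R$ and every $\eps>0$, a single strategy minimizes
$\E(F+h)(\bar g_T)$ up to $\eps$ for all large $T$.
\end{enumerate}
In that case the strategy can be chosen with finite memory.
\end{theorem}

\begin{proof}
If $F$ is concave, apply Theorem~\ref{thm:main} and
Proposition~\ref{prop:one}.

Otherwise there are $x\ne x'$ and $q\in(0,1)$ with
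$F(qx+(1-q)x')<qF(x)+(1-q)F(x')$. Choose $h$ so that $F+h$ has the same
value $c$ at $x$ and $x'$. Take the MDP that pays $x$ until the
controller leaves, and $x'$ from then on. The cost of any fixed strategy
tends to $c$. Leaving at time $\lfloor qT\rfloor$ gives a strictly
smaller limit.
\end{proof}

\section{Conclusion}

In a finite POMDP, the distributions achievable over long horizons have a
limit, which is generated by finite-state controllers with finitely many
phases. Mean-payoff describes this limit correctly for local and hybrid
variance, but not for global variance. We have not characterized the
mean-payoff trade-off for global variance under partial observation. It
would also be useful to identify classes of POMDPs in which the memory
can be bounded effectively.

\begin{thebibliography}{99}\small

\bibitem{BCFK}
T.~Br\'azdil, K.~Chatterjee, V.~Forejt, and A.~Ku\v{c}era.
Trading performance for stability in Markov decision processes.
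In \emph{Proceedings of LICS}, 2013. arXiv:1305.4103.

\bibitem{CSZ}
K.~Chatterjee, R.~Saona, and B.~Ziliotto.
Finite-memory strategies in POMDPs with long-run average objectives.
\emph{Math. Oper. Res.}, 47(1), 2022. arXiv:1904.13360.

\bibitem{FLP}
J.~Flesch, R.~Laraki, and V.~Perchet.
Approachability of convex sets in generalized quitting games.
arXiv:1609.08870, 2016.

\bibitem{MHC}
O.~Madani, S.~Hanks, and A.~Condon.
On the undecidability of probabilistic planning and related stochastic
optimization problems. \emph{Artificial Intelligence}, 147, 2003.

\bibitem{MT}
S.~Mannor and J.~Tsitsiklis.
Mean-variance optimization in Markov decision processes.
In \emph{Proceedings of ICML}, 2011.

\bibitem{Pisier}
G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey.
\emph{S\'eminaire d'Analyse Fonctionnelle}, 1980--1981.

\bibitem{PZA}
L.~Preuett, Q.~Zhang, and M.~A. Ahmad.
Reinforcement learning under state and outcome uncertainty:
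A foundational distributional perspective. arXiv:2609.24103, 2026.

\bibitem{RV}
J.~Renault and X.~Venel.
Long-term values in Markov decision processes and repeated games, and a
new distance for probability spaces. \emph{Math. Oper. Res.}, 42(2), 2017.

\bibitem{RSV}
D.~Rosenberg, E.~Solan, and N.~Vieille.
Blackwell optimality in Markov decision processes with partial
observation. \emph{Ann. Statist.}, 30(4), 2002.

\bibitem{Sion}
M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.

\bibitem{Sobel}
M.~J. Sobel. The variance of discounted Markov decision processes.
\emph{J. Appl. Probab.}, 19, 1982.

\bibitem{Sonin}
I.~M. Sonin. The decomposition-separation theorem for finite
nonhomogeneous Markov chains and related problems.
\emph{IMS Collections}, 4, 2008.

\bibitem{VZ16}
X.~Venel and B.~Ziliotto.
Strong uniform value in gambling houses and partially observable Markov
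decision processes. \emph{SIAM J. Control Optim.}, 54(4), 2016.

\bibitem{VZ21}
X.~Venel and B.~Ziliotto. History-dependent evaluations in POMDPs.
\emph{SIAM J. Control Optim.}, 59(2), 2021. arXiv:2004.08844.

\bibitem{Vieille}
N.~Vieille. Weak approachability. \emph{Math. Oper. Res.}, 17(4), 1992.

\bibitem{Ziliotto}
B.~Ziliotto. Zero-sum repeated games: Counterexamples to the existence of
the asymptotic value and the conjecture $\mathrm{maxmin}=\lim v_n$.
\emph{Ann. Probab.}, 44(2), 2016.

\end{thebibliography}

\onecolumn
\appendix

\subsection{Proof of Lemma~\ref{lem:run}}\label{app:run}

Consider phase $i$, and imagine that it is continued forever. Its
frequency converges almost surely to a limit $\Phi$, which equals
$f_i(z)$ for every recurrent state $z$ that is visited. Let $\eps_L$ be
the expected distance between $\Phi$ and the frequency in the first $L$
steps, maximized over the initial state. Then $\eps_L\to0$. By the Markov
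property, the same bound holds for every window of length $L$.

Let $I$ be an interval of steps within the phase. The restriction of
$\theta$ to $I$ has total variation at most $3\kappa$. So replacing each
$e_t$ by the average of $e_t,\ldots,e_{t+L-1}$ changes
$\sum_{t\in I}\theta_te_t$ by at most $3L\kappa$. Hence
\begin{equation}\label{eq:interval}
 \E\Big|\sum_{t\in I}\theta_te_t-\theta(I)\,\Phi\Big|\le3L\kappa+\eps_L .
\end{equation}
The right-hand side is small if $L$ is large and $\kappa$ is then chosen
small.

Every phase has at least $(1/N-\kappa)/\kappa$ steps. For $i<N$ its
length is a multiple of $p$, so the transition matrix across it tends to
$R_i^\infty$ as $\kappa\to0$. In particular, with probability tending to
$1$, the state $z$ at its end is recurrent and $\Phi=f_i(z)$. For the
last phase, use the state after a large multiple of $p$ steps. Summing
\eqref{eq:interval} over the phases proves the lemma. \qed

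\subsection{Proof of Lemma~\ref{lem:wait}}\label{app:wait}

We use two consequences of the invariance of $\mu$. First, if a property
holds almost everywhere, then for almost every $y$ it holds at $y\cdot w$
for all possible words $w$. So whenever we discard a null set, we may
assume that the rest is closed under transitions. Second, a bounded
measurable function that never increases along transitions, or never
decreases, is almost everywhere constant along transitions.

\subsubsection{The limit average}
Draw $y_0=(b,\sigma)$ from $\mu$ and $s_0$ from $b$. Then $(y_t,s_t)$ is
a stationary Markov chain, and the process $(y_t,s_t,a_t)$ is stationary
too. By Birkhoff's theorem, $\bar g_L$ converges almost surely. Let
$\Phi$ be its coordinatewise upper limit, and put
$\varphi(y,s)=\E^\sigma_s\Phi$.

Since $\Phi$ is shift-invariant, its conditional expectation given $y_0$
and the run up to $s_t$ is $\varphi(y_t,s_t)$. By martingale convergence,
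$\E|\varphi(y_t,s_t)-\Phi|\to0$. By stationarity this expectation does
not depend on $t$, so it is zero. This proves Item~1. In particular, for
almost every $y$ and every possible $w$,
\begin{equation}\label{eq:phi}
 \varphi(y\cdot w,s')=\varphi(y,s)
 \qquad\text{whenever $b(s)>0$ and $P_w(s,s')>0$.}
\end{equation}

\subsubsection{Permanent partitions}
For $B\subseteq S$, let $B\cdot w$ be the set of all $s'$ such that
$P_w(s,s')>0$ for some $s\in B$. Call an ordered partition
$K=(K_1,\ldots,K_k)$ of $\supp(b)$ \emph{permanent} at $y$ if
\begin{itemize}
\item $\varphi(y,\cdot)$ is constant on each class, and
\item for every possible $w$, the sets $K_1\cdot w,\ldots,K_k\cdot w$ are
nonempty and pairwise disjoint.
\end{itemize}
These are countably many measurable conditions on $y$. By \eqref{eq:phi},
$K\cdot w=(K_1\cdot w,\ldots,K_k\cdot w)$ is then permanent at
$y\cdot w$.

The level sets of $\varphi(y,\cdot)$ on $\supp(b)$ form a permanent
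partition for almost every $y$. Indeed, their descendants are disjoint by
\eqref{eq:phi}. The number of level sets cannot increase along a
transition, so it stays constant, and none of them dies out.

Let $k(y)$ be the largest number of classes of a permanent partition at
$y$. This number cannot decrease along a transition, so it also stays
constant. Hence the set $\Lambda$ of pairs $(y,K)$, where $K$ is
permanent at $y$ with $k(y)$ classes, is closed under the transitions
$(y,K)\mapsto(y\cdot ao,K\cdot ao)$.

\subsubsection{Recurrence}
There are finitely many ordered partitions of subsets of $S$. Draw $y$
from $\mu$, take the first $K$ with $(y,K)\in\Lambda$, and run the chain
on $\Lambda$. At each time its law has first marginal $\mu$. It therefore
has a density with values in $[0,1]$ with respect to the product of $\mu$
and counting measure. The Ces\`aro averages of these densities have a
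subsequence that converges weakly in $L^2$. Testing against bounded
measurable functions shows that the limit is an invariant probability
measure on $\Lambda$ with first marginal $\mu$.

Apply Poincar\'e's recurrence theorem to this stationary chain. For
$\mu$-almost every $y=(b,\sigma)$, we obtain a partition $K$ with
$(y,K)\in\Lambda$ such that all the stopping times
\[
 \tau_j=\min\{t\ge j:\ K\cdot w_t=K\text{ and }\|b_t-b\|_1\le1/j\},
 \qquad j\ge1,
\]
are finite $\Prb^\sigma_b$-almost surely. Here $w_t$ is the word seen in
$t$ steps, and $b_t$ is the first component of $y\cdot w_t$. Fix such $y$
and $K$, and put $U=\supp(b)$.

\subsubsection{Restoring the belief}
For $s,s'\in U$, let $Q_j(s,s')=\Prb^\sigma_s(s_{\tau_j}=s')$. This is a
stochastic matrix that preserves each class of $K$. Moreover,
$bQ_j=\E^\sigma_b[b_{\tau_j}]$ is within $1/j$ of $b$. Let $Q$ be a limit
point of the matrices $Q_j$. Then $bQ=b$. Since $b$ is positive on $U$,
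all states are recurrent for $Q$. So the closed irreducible classes of
$Q$ form a partition of $U$ that refines $K$.

We claim that this partition is permanent. The function
$\varphi(y,\cdot)$ is constant on its classes, because it refines $K$.
Let $w$ be a possible word, and let $j$ be at least its length.

Suppose that $s$ and $s'$ lie in different classes of $Q$, and that
$P_w(s,u)>0$ and $P_w(s',u)>0$ for some state $u$. Given the word $w$ and
the current state $u$, the law of $s_{\tau_j}$ does not depend on the
initial state. Therefore
\[
 \sum_{u'}\min\{Q_j(s,u'),Q_j(s',u')\}
 \ \ge\ \sigma[w]\min\{P_w(s,u),P_w(s',u)\}\ >\ 0 .
\]
The bound does not depend on $j$. But the rows $Q(s,\cdot)$ and
$Q(s',\cdot)$ have disjoint supports, a contradiction.

Next suppose that $B\cdot w=\emptyset$ for a class $B$ of $Q$. Then
seeing $w$ implies $s_0\notin B$, and so
\[
 \sum_{s\in U\setminus B}b(s)\,Q_j(s,B)
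 \ \ge\ \Prb^\sigma_b(w)\,\E^\sigma_b[\,b_{\tau_j}(B)\mid w\,]
 \ \ge\ \Prb^\sigma_b(w)\,\big(b(B)-1/j\big).
\]
In the limit, $Q$ enters $B$ from $U\setminus B$ with positive
probability. This is a contradiction, since $U\setminus B$ is a union of
closed classes. The claim follows.

By the maximality of $K$, the classes of $Q$ are exactly those of $K$.
Thus $Q$ is irreducible on each $K(s)$, with stationary distribution
$b(\cdot\mid K(s))$, and
\[
 \frac1m\sum_{i=1}^mQ^i(s,\cdot)\ \longrightarrow\ b(\cdot\mid K(s))
 \qquad(s\in U).
\]
Consider the routine that follows $\sigma$ until $\tau_j$ or until a
large fixed time, whichever comes first. For a suitable $j$ and cutoff,
its transition probabilities from states in $U$ are arbitrarily close to
$Q$. Fix a large $m$, then a sufficiently accurate routine of this kind,
and repeat it a number of times drawn uniformly from $\{1,\ldots,m\}$. We
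obtain a routine $\rho$ whose final state, from every $s\in U$, has a law
within $\eta/2$ of $b(\cdot\mid K(s))$.

\subsubsection{Waiting}
Let $\mathcal K$ be the finite set of all $K\cdot w$ with $w$ possible at
$y$. Call an action $a$ \emph{safe} at $K'\in\mathcal K$ if there is a
possible $w$ with $K\cdot w=K'$ and $\sigma(w)(a)>0$.

Suppose that the hidden state lies in a class of $K'$, that such an
action $a$ is played, and that $o$ is observed. The union of the classes
of $K'$ is the support of $bP_w$, so the word $wao$ is possible. Hence
$K'\cdot ao\in\mathcal K$, and the new hidden state lies in the class
with the same index. A controller that plays only safe actions can
therefore track the partition with finite memory, and the index of the
class of the hidden state never changes. Following $\sigma$ from the
partition $K$ uses only safe actions.

By \emph{homing} we mean playing uniformly random safe actions until the
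tracked partition is $K$. Every pair $(K',u)$, with $K'\in\mathcal K$ and
$u$ in a class of $K'$, occurs with positive probability under
$\Prb^\sigma_b$. Since all $\tau_j$ are finite, safe actions lead from
this pair to $K$ with positive probability. There are finitely many such
pairs, so the expected homing time is bounded by a constant $h$.

By Item~1, we can choose $L\ge6h/\eta$ such that
$\E^\sigma_u|\bar g_L-\varphi(y,u)|\le\eta/3$ for all $u\in U$. The
strategy $D$ repeats the following round: follow $\sigma$ from the empty
word for $L$ steps, and then home. It has finite memory.

If the initial state is $s\in U$, then every round starts in $K(s)$,
where $\varphi(y,\cdot)$ equals $\varphi(y,s)$. At most
$\lceil\ell/L\rceil$ rounds start in the first $\ell$ steps, and at most
one of them is cut short. Hence
\[
 \E|\bar g_\ell-\varphi(y,s)|
 \ \le\ \frac{\lceil\ell/L\rceil\,(L\eta/3+2h)+2L}{\ell},
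\]
which is at most $\eta$ for all large $\ell$.

The exit routine homes for at most $\lceil4h/\eta\rceil$ steps and then
runs $\rho$. Homing fails with probability at most $\eta/4$. If it
succeeds, $\rho$ starts in $K(s)$. So the law of the final state is
within $\eta$ of $b(\cdot\mid K(s))$ in the $\ell_1$-norm. This proves
Item~2. \qed

\subsection{Proof of Theorem~\ref{thm:path}}\label{app:path}

The $1$-Lipschitz paths that start at $0$ form a compact set, so the
deduction of Theorem~\ref{thm:main} from Lemma~\ref{lem:run} and
Proposition~\ref{prop:key} is unchanged. We check these two statements
for paths.

For Lemma~\ref{lem:run}, apply \eqref{eq:interval} to initial segments of
the phases. This shows that, for each fixed $v$, the point $Z_\theta(v)$
is close in expectation to the corresponding point of the polygon whose
slopes are the limit frequencies of the phases. Both paths are
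$1$-Lipschitz, so a finite grid of values of $v$ gives closeness in the
supremum norm.

In Proposition~\ref{prop:key}, let the label $x$ be a path. Replace the
contribution $\Phi/N$ of the $j$-th phase or window by the path that
starts at $0$, has slope $\Phi$ on $[(j-1)/N,j/N]$, and has slope $0$
elsewhere. In the definition of $W_i$, number the phases $i+1,\ldots,N$.
This contribution is linear in $\Phi$ and has norm $|\Phi|/N$, and the
label sets $\Xi$ remain finite. Apart from \eqref{eq:sample}, the proof
uses no other property of the labels.

It remains to replace \eqref{eq:sample}. Fix the run, and generate the
sampled times as $t(v_1),\ldots,t(v_N)$, with $v_j$ independent and
uniform on $[0,1)$. Put
\[
 \widehat Z(v)=\frac1N\sum_{j:\,v_j\le v}e_{t(v_j)},
 \qquad
 \widehat q(v)=\frac1N\,\#\{j:v_j\le v\}.
\]
Their expectations are $Z_\theta(v)$ and $v$. Let $\xi_j$ be independent
random signs. Symmetrization and Doob's $L^2$ inequality give
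\[
 \E\sup_v|\widehat Z(v)-Z_\theta(v)|
 \ \le\ \frac2N\,\E\max_k\Big|\sum_{j\le k}\xi_je_{t_j}\Big|
 \ \le\ \frac4{\sqrt N}.
\]
The same argument gives $\E\sup_v|\widehat q(v)-v|\le4/\sqrt N$. The
polygon $Z'$ with successive slopes $e_{t_1},\ldots,e_{t_N}$ is
$1$-Lipschitz and satisfies $Z'(\widehat q(v))=\widehat Z(v)$. Hence
$\E\sup_v|Z'(v)-Z_\theta(v)|\le8/\sqrt N$, as required. \qed

\end{document}
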